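# When Does Preference Learning Survive a Change of Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models are trained on triplets $(x,y^+,y^-)$, but they see each response only through features. Data that follow the Bradley–Terry (BT) model need not follow it once features replace responses. We determine exactly which triplet distributions are immune to this effect. BT is correct in every representation if and only if the chosen and rejected responses are conditionally independent, or the data express no preference. For all other data, we compute the worst-case misspecification up to a universal constant. We also prove a dichotomy for the learned ranking: either it is always the ranking by win rate, or merging two features can reverse the order of two others. The first case occurs exactly on a one-parameter family of designs, and no smooth strictly convex loss enlarges that family. Finally, we find the reward dimension needed under an arbitrary link function, and give a protocol that produces conditionally independent triplets with near-optimal connectivity without knowing the target reward.

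## 1 Introduction

Preference data consist of triplets
$$(x,y^+,y^-),$$
each recording that $y^+$ was chosen and $y^-$ was rejected in context $x$. Reward modeling and direct preference optimization (Rafailov et al., 2023) fit such data with the model of Bradley and Terry (1952).

Pukdee, Balcan and Ravikumar (2026a) ask when this model is appropriate. They show that it is correct if $y^+$ and $y^-$ are independent given $x$, and they propose dependence as a warning sign of misspecification. Their converse, however, only says that *some other* conditionally independent distribution has the same preference probabilities. An annotator who follows BT yields BT probabilities under every way of pairing responses. It is therefore unclear why the independence of the actual data should matter.

It matters as soon as the model loses information about the responses. Suppose that half of the responses are good, half are bad, and the annotator prefers good to bad with probability $0.9$. A feature recognizes some good and some bad responses, and marks an equal mix of the two as unclear. If pairs are drawn i.i.d. and then labeled, good beats unclear with probability $0.7$, and unclear beats bad with probability $0.7$. BT then requires good to beat bad with probability $49/58\approx0.84$, which is wrong.

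Now draw $y^+$ and $y^-$ independently, with $y^+$ good with probability $3/4$ and $y^-$ good with probability $1/4$. The preference probabilities between responses are the same as before. Between features they are $0.75$, $0.75$ and $0.9$, which BT fits exactly. The example raises four questions:

- For which triplet distributions is BT correct in every representation?
- How large can the error be for all other distributions?
- When is the learned ranking, at least, independent of the representation?
- Can another loss, another link, or another way of collecting data remove the problem?

**Contributions.** We answer these questions for every triplet distribution on a finite response space. No constant depends on the number of responses or on the range of the rewards.

1. **Rigidity of BT.** BT is correct in every representation exactly when the data are conditionally independent or symmetric (Theorem 4.1).

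2. **Sharp Misspecification Bound.** We give a formula for the worst-case error that is tight up to a universal constant (Theorem 4.2). A single noise process, chosen without seeing any label, already causes an error of at least a constant times *signal × dependence*.

3. **What BT Recovers.** We characterize the designs whose learned ranking is stable under merging features, and show that a stable ranking is always the ranking by win rate (Theorem 5.1). We then treat other losses (Proposition 5.2) and arbitrary links (Theorem 5.4).

4. **Data Collection.** An anchor protocol attains conditional independence and near-optimal connectivity without knowledge of the target (Theorem 6.1). Pukdee et al. (2026a) left design without this knowledge open.

## 2 Related Work

**Bradley–Terry and representability.** The closest work is Pukdee et al. (2026a), whose setting we adopt. The sufficiency of conditional independence and the score $\log(p_+/p_-)$ come from there, and have a counterpart in bipartite ranking (Menon and Williamson, 2016). Representability has also been studied for best-of-$N$ data (Pukdee et al., 2026b) and for edits that satisfy a balance equation (Misra et al., 2026). In contingency tables, BT is the quasi-symmetry model (Caussinus, 1965; Fienberg and Larntz, 1976; McCullagh, 2002). Symmetry and independence are its familiar special cases, and both clearly survive merging categories. We prove that nothing else survives all representations, and we quantify the failure.

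**Misspecified preference learning.** With uniformly sampled pairs, BT ranks by Borda count (Ford, 1957; Siththaranjan et al., 2024). This is the case $\alpha=0$ of Theorem 5.1(1). Learned rewards are known to be sensitive to sampling and to duplicated responses (Chen et al., 2026; Procaccia et al., 2025). Sun et al. (2024) analyze BT on embeddings, and Dong et al. (2026) study how a representation trades off against the fit of a scalar reward. Our results give necessary and sufficient conditions on the data for the representation to be harmless.

**Techniques.** Our decomposition of the data is the two-way ANOVA decomposition, whose antisymmetric part appears in Hodge ranking (Jiang et al., 2011). We treat a feature as a lottery over responses, in the spirit of Fishburn (1983), who related transitive bilinear preferences to ratios of linear utilities. The anchor protocol combines comparison against a reference (Dubois et al., 2023) with the case–control identity (Prentice and Pyke, 1979).

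## 3 Setup

Features and scores may depend on the context, so all statements apply to each context separately. We fix $x$ and omit it.

Let $\mathcal Y$ be finite and let $P$ be the law of $(y^+,y^-)$, with marginals $p_+$ and $p_-$. Write $P^\top(y,y')=P(y',y)$. The conditional preference distribution (CPRD) is
$$\omega_P(y\succ y')=\frac{P(y,y')}{P(y,y')+P(y',y)}.$$
We call $P$ *conditionally independent* if $P=p_+\otimes p_-$, and *symmetric* if $P=P^\top$. Symmetric data have $\omega_P\equiv1/2$.

**Definition 3.1 (Representation).** A representation $\phi$ maps a response $y$ to a feature $z$ in a finite set, with probability $\phi(z\mid y)$. It acts independently on the two responses and produces the table
$$P_\phi(z,z')=\sum_{y,y'}P(y,y')\,\phi(z\mid y)\,\phi(z'\mid y').$$
It is *positive* if $\phi(z\mid y)>0$ for all $z,y$.

Randomness stands for details of a response that affect its features but not the comparison. Proposition 4.4 removes it on rich response spaces.

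**Definition 3.2 (Misspecification).** With $\sigma$ the sigmoid function,
$$\operatorname{Mis}(P)=\inf_r\ \mathbb E_{(y,y')\sim P}\big|\omega_P(y\succ y')-\sigma(r(y)-r(y'))\big|.$$
BT is *exact* for $P$ if $\operatorname{Mis}(P)=0$.

The quantity $\operatorname{Mis}(P_\phi)$ compares BT with the best pairwise predictor *on the same features*. It does not charge for the information that $\phi$ discards. By Pinsker's inequality, the excess log loss of BT over that predictor is at least $2\operatorname{Mis}(P_\phi)^2$.

Next, we split $P$ into three parts. Let $\mu=(p_++p_-)/2$, and discard responses with $\mu(y)=0$. Unless stated otherwise, $\mathbb E$ averages over independent $y,y'\sim\mu$, and a prime denotes evaluation at the second argument.

**Definition 3.3 (Win rate, pairing and cycles).** Let $t=(p_+-p_-)/(p_++p_-)$ and $\kappa=P/(\mu\otimes\mu)$. Define a symmetric function $w$ and an antisymmetric function $a$ by
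$$\kappa(y,y')=1+t(y)-t(y')+w(y,y')+a(y,y').\tag{1}$$
Also let $s=w+t\otimes t$.

Here $(1+t(y))/2$ is the *win rate* of $y$ in the data. The function $w$ records which responses are paired, and $a$ records the cyclic part of the outcomes. The marginals of $\kappa$ are $1+t$ and $1-t$. Hence $\mathbb Et=0$, and $w,a,s$ have mean zero in each argument. Moreover,
$$\kappa-(1+t)(1-t')=s+a.\tag{2}$$
Three cases will recur:

- Conditional independence means $w=-t\otimes t$ and $a=0$.
- Symmetry means $t=0$ and $a=0$.
- Drawing an i.i.d. pair and labeling it, with any annotator, means $w=0$.

A representation averages these quantities. If $(y,z)$ and $(y',z')$ are independent with law $\mu(y)\phi(z\mid y)$, then Definition 3.1 gives
$$t_\phi(z)=\mathbb E[t\mid z],\qquad (\kappa_\phi,w_\phi,a_\phi,s_\phi)(z,z')=\mathbb E[(\kappa,w,a,s)\mid z,z'].\tag{3}$$

## 4 When is BT correct in every representation?

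We begin with the exact characterization.

**Theorem 4.1 (Rigidity).** The following are equivalent.

1. BT is exact for $P_\phi$ for every representation $\phi$.
2. For some $m\ge3$, BT is exact for a set of $m$-valued representations of positive Lebesgue measure.
3. $P$ is conditionally independent or symmetric.

*Proof in Appendix A.*

Thus, for any other data, BT fails in almost every representation with at least three values. The next result gives the size of the failure. Let $\operatorname{dep}(y)=\mathbb E_{y'}|s(y,y')|$, which measures dependence locally at $y$, and define
$$\Omega(P)=\mathbb E|a|+\max_\Lambda\ \mathbb E_{(u,v)\sim\Lambda}\big[\operatorname{dep}(u)\,|t(v)|\big].$$
The maximum is over couplings $\Lambda$ of $\mu$ with itself. It is attained by sorting $\operatorname{dep}$ and $|t|$ in the same order.

**Theorem 4.2 (Worst-case misspecification).** There is a universal constant $c>0$ such that, for every $P$,
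$$c\,\Omega(P)\ \le\ \sup_\phi\operatorname{Mis}(P_\phi)\ \le\ \Omega(P).$$
In addition, there is a representation $\phi_0$, depending only on $\mu$, with
$$\operatorname{Mis}(P_{\phi_0})\ge c\,\big(\mathbb E|a|+\mathbb E|s|\cdot\mathbb E|t|\big).$$

*Proof in Appendix A.*

The representation $\phi_0$ sometimes confuses a response with a random one and sometimes erases it. Since $\mu$ is the law of an unlabeled response, $\phi_0$ uses no information about the preferences.

A simpler bound uses two total variation distances, the *signal* $\gamma$ and the *dependence* $\beta$:
$$\gamma=\operatorname{TV}(P,P^\top)=\mathbb E_P|2\omega_P-1|,\qquad \beta=\operatorname{TV}(P,p_+\otimes p_-).$$

**Corollary 4.3 (Signal times dependence).**
$$\tfrac c2\,\gamma\beta\ \le\ \operatorname{Mis}(P_{\phi_0})\ \le\ \sup_\phi\operatorname{Mis}(P_\phi)\ \le\ \min\{\gamma/2,\ 2\beta\}.$$

*Proof in Appendix A.*

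This justifies dependence as a diagnostic. When the signal is of constant order, the worst-case misspecification equals the dependence up to a constant factor. The loss of information can also be slight. A representation that applies $\phi_0$ with probability $\eta$ and otherwise reveals $y$ has misspecification at least $\eta^2\operatorname{Mis}(P_{\phi_0})$, because its table contains the block $\eta^2P_{\phi_0}$.

Let $\delta=\mathbb E|t|=\operatorname{TV}(p_+,p_-)$. The common pipelines behave differently.

- **Separate generators.** The error is zero in every representation.
- **I.i.d. pairs.** Here $s=t\otimes t$, so $\Omega=\mathbb E|a|+\delta\,\mathbb Et^2\ge\delta^3$. The worst-case error is positive for every annotator who expresses any preference, including an exact BT annotator.
- **Edits.** Suppose the two responses are always close, while independent draws from $p_+$ and $p_-$ are close with probability at most $1/2$. Then $\beta\ge1/2$ and the worst-case error is of order $\gamma$, the same order as for the constant score.

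Finally, the randomness of $\phi$ is not essential.

**Proposition 4.4 (Deterministic features).** Let $\mathcal Y=[0,1]$, let $\mu$ have no atoms, and let $y^+\ne y^-$ almost surely. Every table $P_\phi$ is a limit of tables $P_\psi$ with $\psi$ deterministic. The supremum of $\operatorname{Mis}(P_\psi)$ over deterministic finite-valued $\psi$ lies between $\frac c2\gamma\beta$ and $\min\{\gamma/2,2\beta\}$.

*Proof in Appendix A.*

## 5 Learning Score Functions from Features

A misspecified model may still learn a meaningful ranking. For positive $\phi$, the table $P_\phi$ has positive entries. The population BT loss therefore has a minimizer $r_\phi$, unique up to a shift. A basic requirement is that the order of two features should not depend on whether the model distinguishes two *other* features.

Write $w(f,g)=\mathbb E[f(y)w(y,y')g(y')]$ and $\langle t,f\rangle=\mathbb E[tf]$. Define
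$$\rho=\max\{w(f,g):\ \|f\|_\infty\le1,\ \|g\|_\infty\le1,\ \langle t,f\rangle=0\}.$$
Since $w$ is symmetric, $\rho=0$ exactly when $w$ is a multiple of $t\otimes t$.

**Theorem 5.1 (Ranking dichotomy).** Assume $p_+\ne p_-$.

1. If $w=\alpha\,t\otimes t$ for some $\alpha\in\mathbb R$, then BT ranks by win rate in every positive representation:
$$r_\phi(z)>r_\phi(z')\iff t_\phi(z)>t_\phi(z').$$
2. Otherwise there is a positive representation $\phi$ with four features, each of probability $1/4$ under $\mu$, such that
$$r_\phi(1)-r_\phi(2)\ge c\,\delta\rho>0,\qquad r_{\bar\phi}(1)-r_{\bar\phi}(2)\le-c\,\delta\rho.$$
Here $\bar\phi$ merges features 3 and 4, and $c>0$ is universal.
3. Merging features never changes the score difference between two others if and only if $w=-t\otimes t$. In that case $r_\phi(z)=\log\frac{p_+(z)}{p_-(z)}$, where $p_\pm(z)$ are the marginals of $P_\phi$.

*Proof in Appendix B.*

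The stable designs form the line through i.i.d. pairs ($\alpha=0$) and separate generators ($\alpha=-1$). Win rates depend only on the marginals $p_+$ and $p_-$. So whenever BT learns a stable ranking, that ranking can be computed without knowing which response was compared with which.

Changing the loss does not help. The next result covers the exponential loss and the squared loss of Azar et al. (2024).

**Proposition 5.2 (Other losses).** Let $\ell$ be differentiable, strictly convex and bounded below, with $\ell'(0)<0$. Learn scores by minimizing $\mathbb E_{P_\phi}\ell(r(z^+)-r(z^-))$. If $p_+\ne p_-$ and $\rho>0$, then in some positive representation, merging two features strictly reverses the order of two others.

*Proof in Appendix B.*

One could instead change the link, or use vector-valued rewards as in Zhang et al. (2025). We allow any link.

**Definition 5.3 (Reward dimension).** The reward dimension of $P$ is the least $d$ for which there are a function $F:\mathbb R^d\times\mathbb R^d\to[0,1]$ and embeddings $e_\phi(z)\in\mathbb R^d$ such that
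$$\omega_{P_\phi}(z\succ z')=F(e_\phi(z),e_\phi(z'))$$
for all positive $\phi$ and all $z\neq z'$. For each number of features, the embeddings must be continuous in $\phi$.

**Theorem 5.4 (Other links).** If $P$ is not symmetric, its reward dimension is $\operatorname{rank}[P\ \ P^\top]-1$. This equals one if and only if $a=0$ and $w=\alpha\,t\otimes t$ for some $\alpha$. In that case there are scalar scores whose difference $\Delta$ satisfies
$$2\omega_{P_\phi}-1=\begin{cases}\tanh(\Delta/2)/\sqrt{-\alpha},&\alpha<0,\\ \Delta/2,&\alpha=0,\\ \tan(\Delta/2)/\sqrt\alpha,&\alpha>0.\end{cases}$$

*Proof in Appendix B.*

BT is the case $\alpha=-1$. In contrast, consider i.i.d. pairs labeled by a BT annotator whose reward takes $j\ge2$ distinct values. Then $\kappa=2e^{r}/(e^r+e^{r'})$ is a rescaled Cauchy matrix of rank $j$. The reward dimension is $j-1$, although the annotator's own reward is a scalar.

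**Summary.** When $p_+\ne p_-$, the results give four exact conditions.

| Property in every positive representation | Necessary and sufficient condition |
|---|---|
| The BT ranking is stable under merging | $w=\alpha\,t\otimes t$ |
| BT score differences are stable under merging | $w=-t\otimes t$ |
| One scalar link is exact | $w=\alpha\,t\otimes t$ and $a=0$ |
| BT is exact | $w=-t\otimes t$ and $a=0$ |

## 6 Designing Triplets without Knowing the Target

Pukdee et al. (2026a) obtain conditionally independent data by setting $p_+\propto e^{r^*}p_-$, which requires the target $r^*$. Fixing the pairs in advance and then labeling them cannot replace this step. Such a design fixes $\mu$ and $w$, and the equation $w=-t\otimes t$ determines $t$ up to sign. The design is therefore conditionally independent for at most two CPRDs.

The remedy is to form pairs after labeling. Let $q$ be the test distribution of responses. Fix an anchor response $y_0$ and an integer $L\ge1$. Let $\pi(y)\in(0,1)$ be the unknown probability that the annotator prefers $y$ to $y_0$.

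**Anchor protocol.** Repeatedly draw $y\sim q$ and collect $L$ independent labels of $y$ against $y_0$. Call $y$ positive if it wins all of them and negative if it loses all of them. Pair the $i$-th positive response with the $i$-th negative response.

For a class $\mathcal H$ of scores, the connectivity degree of Pukdee et al. (2026a) is
$$\lambda_{\rm conn}=\inf_{f\in\mathcal H-\mathcal H,\ \operatorname{Var}_qf>0}\frac{\mathbb E_P[(f(y^+)-f(y^-))^2\mid y^+\ne y^-]}{\operatorname{Var}_qf}.$$

**Theorem 6.1 (Anchor protocol).** Let $\bar\pi=\mathbb E_q\pi$.

1. For any annotator, the triplets are i.i.d. and conditionally independent, so BT is exact in every representation.
2. If the annotator follows BT with reward $r^*$, then $p_+\propto e^{Lr^*}p_-$. Up to a shift, the learned score is $r_\phi(z)=\log\mathbb E_{p_-}[e^{Lr^*(y)}\mid z]$. Without loss of information it is $Lr^*$.
3. For $L=1$, the expected number of labels per triplet is at most $1/(\bar\pi(1-\bar\pi))$. For every class $\mathcal H$,
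$$\lambda_{\rm conn}\ge1/\max\{\bar\pi,1-\bar\pi\}\ge1.$$
4. If $\mathcal H$ contains zero and the indicator of each response, then every design has $\lambda_{\rm conn}\le2/(1-\sum_yq(y)^2)$.

*Proof in Appendix C.*

For diffuse $q$ and such a class, every anchor gives connectivity within a factor of about two of the optimum. An anchor with $\bar\pi=1/2$ is asymptotically optimal. Repeated labels multiply every margin by exactly $L$.

## 7 Discussion

Conditional independence is the exact condition under which informative preference data follow BT regardless of how responses are represented. Two datasets with the same CPRD can therefore differ in whether BT fits their features, and in whether the learned ranking is stable. The choice of pairs affects what is learned even with unlimited data.

Several limitations remain. The results concern population minimizers with unrestricted scores on the features. The lower bounds hold for explicit or generic representations, and a trained representation may do better. The constants are not optimized; the proofs give $c=10^{-5}$. We assume that the model retains the context. If it does not, the theorems apply with $(x,y)$ as the response, and a shared prompt is itself a source of dependence. Finally, the anchor protocol recovers an anchor-dependent log-average of $e^{Lr^*}$ within each feature, which differs from the mean reward. Bounding the misspecification of the features that training actually selects is a natural next step.

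## A Proofs for Rigidity and Misspecification

For a score $r$, write $\Delta=r-r'$ and $\theta=\tanh(\Delta/2)=2\sigma(\Delta)-1$. By (1),
$$R:=\kappa\,\sigma(-\Delta)-\kappa^\top\sigma(\Delta)=t-t'+a-\theta\,(1+w).\tag{4}$$
The error $|\omega_P-\sigma(\Delta)|$ is symmetric in its two arguments. Hence
$$\operatorname{Mis}(P)=\tfrac12\inf_r\mathbb E|R|=\tfrac12\inf_r\sum_{y,y'}\big|P\,\sigma(-\Delta)-P^\top\sigma(\Delta)\big|.\tag{5}$$

The proof of Theorem 4.2 passes through the quantity
$$\Xi(P)=\mathbb E|a(y,y')|+\mathbb E|s(y,y')\,t(y)|.$$
We show that $\Xi$ bounds the error from above, that noise makes this bound tight, and that confusing responses raises $\Xi$ to the order of $\Omega$.

**Lemma A.1.** $\operatorname{Mis}(P)\le\min\{\Xi(P),\,2\beta,\,\gamma/2\}$.

*Proof.* Take $r=\log\frac{1+\lambda t}{1-\lambda t}$ with $\lambda<1$, so that $\theta=\lambda(t-t')/(1-\lambda^2tt')$. Subadditivity of $\tanh$ on $[0,\infty)$ gives $|\theta|\le\min\{1,|t|+|t'|\}$. As $\lambda\uparrow1$, $\theta$ converges to a limit that satisfies $\theta(1-tt')=t-t'$. This includes the case $tt'=1$, where $t=t'$ and $\theta=0$.

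Since $1+w=1-tt'+s$, the residual $R$ converges to $a-\theta s$. By symmetry of $s$, we get $\operatorname{Mis}(P)\le\frac12\mathbb E|a|+\mathbb E|st|\le\Xi(P)$.

By (2), $\mathbb E|s+a|=2\beta$. The functions $s$ and $a$ are the symmetric and antisymmetric parts of $s+a$, so $\mathbb E|s|$ and $\mathbb E|a|$ are at most $2\beta$. With $|\theta|\le1$, this gives the second bound. The third follows from $r=0$, since $\gamma=\mathbb E|t-t'+a|$. ∎

**Lemma A.2 (Noise).** There is a representation $\nu$, depending only on $\mu$, with $\Xi(P)\le4608\operatorname{Mis}(P_\nu)$.

*Proof.* Draw $\lambda$ uniformly from $\{0,\frac12,1\}$. If $\lambda=0$, output a symbol $\bot$. Otherwise output $(\lambda,u)$, where $u=y$ with probability $\lambda$ and $u$ is a fresh draw from $\mu$ with probability $1-\lambda$.

Given the feature $(\lambda,u)$, the response has law $\lambda\mathbf 1_u+(1-\lambda)\mu$. By (3),
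$$t_\nu=\lambda t,\qquad (w_\nu,a_\nu,s_\nu)=\lambda\lambda'(w,a,s),\tag{6}$$
and all of these vanish when an argument is $\bot$. Fix any score $r$ on the features, shifted so that $r(\bot)=0$. Let $\tau=\tanh(r/2)$ and $\varepsilon=\mathbb E|R|$. In Steps 1 and 2, all quantities refer to $P_\nu$.

**Step 1: The symbol $\bot$ determines the scores.** By (4), $R(z,\bot)=-R(\bot,z)=t(z)-\tau(z)$. The symbol $\bot$ has probability $1/3$, and $R(\bot,\bot)=0$. Therefore $\mathbb E|t-\tau|\le\frac32\varepsilon$.

**Step 2: Eliminate the scores.** We have $\theta=(\tau-\tau')/(1-\tau\tau')$. Define
$$G_\tau=(1-\tau\tau')(t-t'+a)-(\tau-\tau')(1+w)=(1-\tau\tau')R.$$
Then $\mathbb E|G_\tau|\le2\varepsilon$. Let $G_t$ be the middle expression with $t$ in place of $\tau$. Nonnegativity of $\kappa$ and $\kappa^\top$ gives $|t-t'+a|\le1+w$, so
$$|G_\tau-G_t|\le2(1+w)\big(|\tau-t|+|\tau'-t'|\big).$$
The function $1+w$ has mean one in each argument, so the right side has mean at most $6\varepsilon$. Thus
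$$\mathbb E|G_t|\le8\varepsilon,\qquad\text{where}\quad G_t=(1-tt')\,a-(t-t')\,s.\tag{7}$$

**Step 3: Separate the terms.** We return to the quantities of $P$. By (6), $G_t=\lambda\lambda'H(\lambda,\lambda')$, where
$$H(\lambda,\lambda')=a-\lambda st+\lambda'st'-\lambda\lambda'att'.$$
Each pair $(\lambda,\lambda')$ has probability $1/9$, so (7) gives
$$\sum_{\lambda,\lambda'\in\{1/2,1\}}\lambda\lambda'\,\mathbb E|H(\lambda,\lambda')|\le72\varepsilon.$$
Direct substitution shows that
$$a=4H(\tfrac12,\tfrac12)-2H(\tfrac12,1)-2H(1,\tfrac12)+H(1,1),$$
$$st=4H(\tfrac12,\tfrac12)-2H(\tfrac12,1)-4H(1,\tfrac12)+2H(1,1).$$
Each coefficient is at most $16\lambda\lambda'$ in absolute value. Hence $\Xi(P)\le2\cdot16\cdot72\,\varepsilon$. Take the infimum over $r$ and use (5). ∎

**Lemma A.3 (Confusion).** For every coupling $\Lambda$ of $\mu$ with itself, there is a representation $\psi$, depending only on $\Lambda$, with
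$$\mathbb E|a|+\mathbb E_\Lambda[\operatorname{dep}(u)|t(v)|]\le16\,\Xi(P_\psi).$$

*Proof.* With probability $1/2$ draw $(u,v)\sim\Lambda$, and otherwise draw $u=v\sim\mu$. Let $y$ be $u$ or $v$ with equal probability, so that $y\sim\mu$. Define $\psi$ as the conditional law of $z=(u,v)$ given $y$. By (3), the quantities of $P_\psi$ are averages over the two entries of each feature.

Let $(u,v)\sim\Lambda$ and $y'\sim\mu$ be independent. Set
$$X=s(u,y')t(v),\quad Y=s(v,y')t(u),\quad U=s(u,y')t(u),\quad V=s(v,y')t(v),$$
and let $M=(X+Y+U+V)/4$. In $\Xi(P_\psi)$, keep only the terms where the second feature comes from the case $u=v$. This gives
$$4\,\Xi(P_\psi)\ge\mathbb E|a|+\mathbb E|st|+\mathbb E|M|.$$
Since $XY=UV$, we have $\min\{|X|,|Y|\}\le(|U|+|V|)/2$. Consequently
$$|X|\le|X+Y|+\min\{|X|,|Y|\}\le4|M|+\tfrac32(|U|+|V|).$$
Taking expectations gives $\mathbb E_\Lambda[\operatorname{dep}(u)|t(v)|]\le4\,\mathbb E|M|+3\,\mathbb E|st|$, and the claim follows. ∎

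**Proof of Theorem 4.2.** For any $\phi$, Lemma A.1, equation (3) and Jensen's inequality give
$$\operatorname{Mis}(P_\phi)\le\Xi(P_\phi)\le\mathbb E|a|+\mathbb E_z\big[\mathbb E[\operatorname{dep}\mid z]\cdot\mathbb E[|t|\mid z]\big].$$
The last term equals $\mathbb E[\operatorname{dep}(u)|t(v)|]$, where $u$ and $v$ are independent draws of the response given $z$. This is a coupling of $\mu$ with itself, which proves the upper bound.

For the lower bound, fix $\Lambda$ and take $\psi$ from Lemma A.3. Apply Lemma A.2 to $P_\psi$, and let $\phi$ be $\psi$ followed by $\nu$. Since $16\cdot4608<10^5$,
$$\operatorname{Mis}(P_\phi)\ge10^{-5}\big(\mathbb E|a|+\mathbb E_\Lambda[\operatorname{dep}(u)|t(v)|]\big).$$
A maximizing $\Lambda$ gives the first claim. The choice $\Lambda=\mu\otimes\mu$ defines $\phi_0$. ∎

**Proof of Corollary 4.3.** We have $\gamma\le2\delta+\mathbb E|a|$ and $2\beta\le\mathbb E|s|+\mathbb E|a|$. Since $\beta,\delta\le1$,
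$$\gamma\beta\le2\delta\beta+\mathbb E|a|\le\delta\,\mathbb E|s|+2\,\mathbb E|a|.$$
Theorem 4.2 now gives the lower bound. The upper bound follows from Lemma A.1, because a representation cannot increase $\gamma$ or $\beta$. ∎

**Proof of Theorem 4.1.** Corollary 4.3 shows that statement 3 implies statement 1, which implies statement 2.

Assume statement 2, and write $P(f,g)=\sum_{y,y'} P(y,y')f(y)g(y')$. Let $\phi$ be positive, and let $f,g,h$ be the functions $\phi(z\mid\cdot)$ of its first three features. If BT is exact, the odds around this triangle multiply to one:
$$K(f,g,h):=P(f,g)P(g,h)P(h,f)-P(g,f)P(h,g)P(f,h)=0.$$
A polynomial that vanishes on a set of positive measure vanishes identically. Setting any remaining features to zero, we get $K(f,g,1-f-g)=0$ for all real functions $f,g$. Replace $f,g$ by $\epsilon f,\epsilon g$, divide by $\epsilon^2$, and let $\epsilon\to0$. This yields $K(f,g,1)=0$.

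For mean-zero $f,g$, substituting (1) gives
$$0=\tfrac12K(1+f,1+g,1)=a(f,g)\big(1-\langle t,f\rangle\langle t,g\rangle\big)-s(f,g)\big(\langle t,f\rangle-\langle t,g\rangle\big),$$
where $a(f,g)$ and $s(f,g)$ are defined like $w(f,g)$. The part of degree $(1,1)$ in $(f,g)$ gives $a=0$. The part of degree $(2,1)$ gives $s(f,g)\langle t,f\rangle\equiv0$, so one of these two polynomials is zero. If $s=0$, then $P$ is conditionally independent by (2). If $t=0$, then $P$ is symmetric by (1). ∎

**Proof of Proposition 4.4.** Let $\phi_n$ be the $\mu$-average of $\phi$ on each dyadic cell of length $2^{-n}$. Martingale convergence gives $\phi_n\to\phi$ in $L^1(\mu)$. Since $p_\pm\le2\mu$, it follows that $P_{\phi_n}\to P_\phi$.

Assign to each cell, independently, one feature drawn from $\phi_n$. Each outcome is a deterministic map $\psi_n$. The mean of $P_{\psi_n}(z,z')$ differs from $P_{\phi_n}(z,z')$ by at most the probability that $y^+$ and $y^-$ share a cell. Its variance is at most the probability that two independent pairs meet a common cell, which is at most $4\max_C\mu(C)$. Both bounds tend to zero. So some sequence of outcomes satisfies $P_{\psi_n}\to P_\phi$.

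The signal and dependence of the dyadic discretizations of $P$ converge to $\gamma$ and $\beta$, because dyadic squares generate the Borel sets. Apply Corollary 4.3 to these discretizations. The lower bound follows since, by (5), $\operatorname{Mis}$ is Lipschitz in the table. The upper bound again follows from Lemma A.1. ∎

## B Proofs for Learning Score Functions

Write $T(u)=\tanh(u/2)$. The derivative of the BT loss with respect to $r(z)$ is $-\mu_\phi(z)\,\mathbb E_{z'}R(z,z')$. By (4) and convexity, the minimizers are exactly the solutions of
$$t_\phi(z)=\mathbb E_{z'}\big[(1+w_\phi(z,z'))\,T(r(z)-r(z'))\big]\quad\text{for all }z.\tag{8}$$

**Proof of Theorem 5.1.**

**Step 1: Part 1.** By (3), $w_\phi=\alpha\,t_\phi\otimes t_\phi$. If $t_\phi\equiv0$, then (8) shows that $r_\phi$ is constant, and the claim holds. Otherwise let $I=[\min t_\phi,\max t_\phi]\subset(-1,1)$. For $u\in I$, consider the equation in $v$
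$$u=\mathbb E_{z'}\big[(1+\alpha u\,t_\phi(z'))\,T(v-r_\phi(z'))\big].$$
The weights have mean one. They are nonnegative at the endpoints of $I$, and hence on all of $I$. So the right side increases strictly in $v$ from $-1$ to $1$. There is a unique solution $v(u)$, it is continuous in $u$, and $r_\phi(z)=v(t_\phi(z))$ by (8).

For fixed $v$, the equation is affine in $u$. If $v(\cdot)$ took some value twice, it would therefore be constant. Then $r_\phi$ would be constant, and (8) would force $t_\phi\equiv0$. So $v(\cdot)$ is strictly monotone. At a maximizer of $r_\phi$, equation (8) gives $t_\phi\ge0$, whereas $\min t_\phi<0$. Thus $v(\cdot)$ is increasing.

**Step 2: The representation for part 2.** Let $f_0,g_0$ attain $\rho$. Negating both if needed, assume $\langle t,g_0\rangle\ge0$. Let $\xi=\operatorname{sign}t$.

The functions $\xi$ and $\xi+g_0$ both have inner product at least $\delta$ with $t$, and their values of $w(f_0,\cdot)$ differ by $\rho$. So one of them, called $g_1$, has $|w(f_0,g_1)|\ge\rho/2$. Negate $f_0$ if needed to make this value positive.

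For $0<\eta\le\rho/16$, let $f$ and $g$ be the mean-zero versions of $(f_0-\eta\xi)/8$ and $g_1/8$. Using $\rho\le\mathbb E|w|\le2$, we obtain $\|f\|_\infty,\|g\|_\infty\le1/2$ and
$$\langle t,f\rangle=-\frac{\eta\delta}8,\qquad\langle t,g\rangle\ge\frac\delta8,\qquad b:=w(f,g)\ge\frac{\rho/2-4\eta}{64}\ge\frac\rho{256}.\tag{9}$$
Since $1+w$ is a probability density and $f,g$ have mean zero, the numbers $b$, $w(f,f)$ and $w(g,g)$ lie in $[-\frac14,\frac14]$. Let $\phi$ output $1,2,3,4$ with probabilities
$$\tfrac14(1+f),\quad\tfrac14(1-f),\quad\tfrac14(1+g),\quad\tfrac14(1-g).$$

**Step 3: The reversal.** Set $\eta=\rho/4000$. The system (8) is unchanged if we swap $1\leftrightarrow2$ and $3\leftrightarrow4$ and negate $r$. By uniqueness, its mean-zero solution has the form $(u,-u,v,-v)$. The system becomes
$$A(u,v):=(1-w(f,f))\tanh u+(1+b)T(u-v)+(1-b)T(u+v)=4\langle t,f\rangle,$$
$$B(u,v):=(1-w(g,g))\tanh v+(1+b)T(v-u)+(1-b)T(v+u)=4\langle t,g\rangle.$$
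Let $J(u,v)$ be the BT loss at $(u,-u,v,-v)$. It is convex and coercive, and its gradient is a positive multiple of $(A-4\langle t,f\rangle,\ B-4\langle t,g\rangle)$. Both $\partial_uA$ and $\partial_vB$ lie in $(0,\frac94]$.

Let $u_0=\eta\delta$, and let $v_0$ minimize $J(u_0,\cdot)$. Then $B(u_0,v_0)\ge\delta/2$, while $B(u_0,0)=-2bT(u_0)\le0$. Hence $v_0\ge2\delta/9$ and $T(v_0)\ge\delta/10$. Since $A(0,v_0)=-2bT(v_0)$,
$$A(u_0,v_0)\le-\frac{\rho\delta}{1280}+\frac94\eta\delta<-\frac{\eta\delta}2=4\langle t,f\rangle.$$
So $\partial_uJ<0$ and $\partial_vJ=0$ at $(u_0,v_0)$. By convexity, the minimizer has $u>u_0$. This gives $r_\phi(1)-r_\phi(2)\ge\delta\rho/2000$.

After merging features 3 and 4, the scores have the form $(u,-u,0)$, with $A(u,0)=-\eta\delta/2$. Since $A(0,0)=0$, we get $u\le-2\eta\delta/9$. This gives $r_{\bar\phi}(1)-r_{\bar\phi}(2)\le-\delta\rho/9000$ and proves part 2.

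**Step 4: Part 3.** Suppose $w=-t\otimes t$. The score $r=\log\frac{1+t_\phi}{1-t_\phi}$ satisfies $(1+w_\phi)T(r-r')=t_\phi-t_\phi'$, so it solves (8). Its value at $z$ is $\log(p_+(z)/p_-(z))$, which does not involve the other features.

Conversely, suppose merging never changes score differences. By part 2, $w=\alpha\,t\otimes t$. Use the four features above with $f=g=t/2$, and let $\zeta=\langle t,f\rangle>0$. By symmetry $u=v$, and by assumption $u$ is unchanged by merging. The equations before and after merging are
$$2(1-\alpha\zeta^2)\tanh u=4\zeta,\qquad(1-\alpha\zeta^2)\tanh u+2T(u)=4\zeta.$$
They give $T(u)=\zeta$, so $\tanh u=2\zeta/(1+\zeta^2)$. The first equation then forces $\alpha=-1$. ∎

**Proof of Proposition 5.2.** Take $f,g$ as in (9), with $\eta$ to be chosen. Use four features with probabilities $\frac\epsilon2(1\pm f)$ and $\frac{1-\epsilon}2(1\pm g)$. The kernel $\kappa_\phi$ is positive and does not depend on $\epsilon$. Define
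$$h_{ij}(u)=\kappa_\phi(i,j)\ell'(u)-\kappa_\phi(j,i)\ell'(-u).$$
This is the derivative of a strictly convex coercive function. So it is continuous, is strictly increasing, and has a zero. Also $h_{ij}(u)=-h_{ji}(-u)$. The learned scores satisfy
$$\sum_{j\ne i}\mu_\phi(j)\,h_{ij}(r(i)-r(j))=0.$$
Multiply by $\mu_\phi(i)$ and sum over the features above a gap between consecutive scores. The internal terms cancel, so the gap cannot exceed the largest zero of the functions $h_{ij}$. Score differences are thus bounded uniformly in $\epsilon$.

Normalize $r(3)=-r(4)$. Along a sequence $\epsilon\to0$, the scores converge to some $(u_1,u_2,v,-v)$ with
$$h_{34}(2v)=0,\qquad h_{i3}(u_i-v)+h_{i4}(u_i+v)=0\quad(i=1,2).$$
Since $h_{34}(0)=4\langle t,g\rangle\ell'(0)<0$, we have $v>0$, and $v$ does not depend on $\eta$. By (1),
$$h_{13}(-v)+h_{14}(v)=2\langle t,f\rangle\big(\ell'(v)+\ell'(-v)\big)-2b\big(\ell'(v)-\ell'(-v)\big).$$
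By (9), this is negative for small $\eta$. The corresponding expression for feature 2 is its negative. Hence $u_1>0>u_2$.

Now merge features 3 and 4 into a feature $\bot$ with score zero, and pass to a further subsequence. The limiting scores solve $h_{i\bot}(\bar u_i)=0$. Since $h_{1\bot}(0)=-h_{2\bot}(0)=2\langle t,f\rangle\ell'(0)>0$, we get $\bar u_1<0<\bar u_2$. Both strict orders hold for some $\epsilon>0$. ∎

**Proof of Theorem 5.4.** Let $k=\operatorname{rank}[P\ \ P^\top]$. This is the rank of the linear map $Sf=(P(f,\cdot),P(\cdot,f))$. Note that $\mathbb Ef=(P(f,1)+P(1,f))/2$ is a linear function of $Sf$. Features with probabilities $f=\phi(z\mid\cdot)$ and $g=\phi(z'\mid\cdot)$ have odds $P(f,g)/P(g,f)$.

**Step 1: Upper bound.** These odds are determined by $Sf/\mathbb Ef$ and $Sg/\mathbb Eg$. Such vectors lie in an affine space of dimension $k-1$, and we use them as embeddings.

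**Step 2: Odds identify a feature.** Since $P\ne P^\top$, there is $f_*\in(0,1)^{\mathcal Y}$ with $P(f_*,\cdot)\ne P(\cdot,f_*)$. Choose a small open $(k-1)$-dimensional disc $D\subset(0,1)^{\mathcal Y}$ through $f_*$ on which $\mathbb Ef$ is constant, $S$ is injective, and $P(f,\cdot)\ne P(\cdot,f)$. For $f\in D$, these two linear forms are not proportional, because they take the same positive value at $f$.

Suppose that $f,g\in D$ satisfy
$$P(f,h)P(h,g)=P(g,h)P(h,f)\quad\text{for all }h.\tag{10}$$
Unique factorization of polynomials in $h$ shows that $Sg$ is a multiple of $Sf$. The multiple is one because $\mathbb Ef=\mathbb Eg$. Hence $f=g$.

**Step 3: Lower bound.** There are finitely many positive vectors $h_1,\dots,h_N$ on which no nonzero quadratic form vanishes simultaneously. Rescale them so that their sum is below $1/2$. For $f_1,\dots,f_m\in D$, consider the positive representation with features
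$$f_1/(2m),\ \dots,\ f_m/(2m),\ h_1,\ \dots,\ h_N,$$
and one more feature that carries the remaining probability.

If two such representations have equal embeddings, they have equal CPRDs. For each pair of corresponding features from $D$, equation (10) then holds at every $h_j$, and hence for all $h$. By Step 2, the representations coincide. The embeddings therefore give a continuous injection from $D^m$ into $\mathbb R^{(m+N+1)d}$. By invariance of domain, $m(k-1)\le(m+N+1)d$. Letting $m\to\infty$ gives $d\ge k-1$.

**Step 4: The scalar case.** The rows and columns of $\kappa$ span a space of dimension $k$ that contains the constant function. If $k=2$, this space is spanned by $1$ and some mean-zero function $u$. The marginal conditions then give
$$\kappa=1+c_1(u-u')+c_2uu',\qquad t=c_1u.$$
Since $P$ is not symmetric, $c_1\ne0$. So $a=0$ and $w=\alpha\,t\otimes t$. Conversely, these conditions give $k=2$ for non-symmetric $P$.

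In this case, (3) gives
$$2\omega_{P_\phi}-1=\frac{t_\phi-t_\phi'}{1+\alpha t_\phi t_\phi'}.$$
For $\alpha=0$, take $r=2t_\phi$. For $\alpha>0$, take $r=2\arctan(\sqrt\alpha\,t_\phi)$. For $\alpha<0$, take $r=2\operatorname{artanh}(\sqrt{-\alpha}\,t_\phi)$, which is finite because $1+\alpha t_\phi(z)^2=\kappa_\phi(z,z)>0$. The subtraction formulas for $\tan$ and $\tanh$ give the stated links. ∎

## C Proofs for Data Collection

**Proof of Theorem 6.1.** The positive and negative subsequences of the labeled i.i.d. sequence are independent i.i.d. sequences. Their laws are
$$p_+\propto q\,\pi^L,\qquad p_-\propto q\,(1-\pi)^L.$$
Together with Theorem 4.1, this proves part 1.

For a BT annotator, $\pi(y)/(1-\pi(y))=e^{r^*(y)-r^*(y_0)}$. Hence $p_+\propto e^{Lr^*}p_-$, and $p_+(z)/p_-(z)$ is proportional to $\mathbb E_{p_-}[e^{Lr^*}\mid z]$. The logarithm of this ratio reproduces the CPRD of the product table $P_\phi$, so it minimizes the BT loss. This proves part 2.

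Let $L=1$. The expected number of draws needed to collect $n$ responses of each kind is at most $n/\bar\pi+n/(1-\bar\pi)$. For a function $f$, let $V_\pm$ be its variance under $p_\pm$, and let $M$ be the difference of its two means. Independence and the identity $q=\bar\pi p_++(1-\bar\pi)p_-$ give
$$\mathbb E_P(f(y^+)-f(y^-))^2=V_++V_-+M^2,$$
$$\operatorname{Var}_qf=\bar\pi V_++(1-\bar\pi)V_-+\bar\pi(1-\bar\pi)M^2.$$
The second quantity is at most $\max\{\bar\pi,1-\bar\pi\}$ times the first. Conditioning on $y^+\ne y^-$ can only increase the first. This proves part 3.

For part 4, apply the definition of $\lambda_{\rm conn}$ to the indicator of $y$:
$$\lambda_{\rm conn}\,q(y)(1-q(y))\le\Pr\big(y\in\{y^+,y^-\}\mid y^+\ne y^-\big).$$
Summing over $y$ gives $\lambda_{\rm conn}\,(1-\sum_yq(y)^2)\le2$. ∎
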